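\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{\upshape(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\sf E}}
\newcommand{\X}{{\sf X}}
\newcommand{\U}{{\sf U}}
\newcommand{\barf}{\overline{f}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\hH}{\widehat H}
\newcommand{\tT}{\widetilde T}

\title{Q-learning Can Be Intractable\\ When Its Newton-Raphson Flow Converges Quickly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
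\maketitle

\begin{abstract}
The theory of Zap Q-learning rests on a non-degeneracy assumption, under which a regularized Newton-Raphson flow converges to a solution of the projected Bellman equation. It is shown here that this theory cannot be improved to a polynomial-time guarantee, for Zap Q-learning or for any other algorithm. Two families of examples are constructed. Both use linear function approximation and have a unique, non-singular root, and in both the flow reduces the residual at least as fast as $e^{-t/2}$ from every initial condition. In the first, the condition numbers are absolute constants and the optimal Q-function lies in the span of the $d$ features. Yet any algorithm based on observed transitions and greedy maximization needs $e^{\Omega(d)}$ steps to find an approximate root or a good policy. The order of the exponent is optimal. In the second, the model is given explicitly, has two inputs and is polynomially conditioned. Finding an approximate root is then as hard as Sink-of-Verifiable-Line, and hence cryptographically hard.
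\end{abstract}

\section{Introduction}

A reinforcement learning algorithm must reach a good estimate after an affordable amount of computation. An attractive way to design one is to begin with an ordinary differential equation (ODE) that converges quickly, and then to look for a recursion that follows it. This paper concerns the cost of the second step.

Let $\{(X_n,U_n)\}$ be the states and inputs of a Markov decision process (MDP), and let $\{Q^\theta:\theta\in\R^d\}$ be a class of candidate Q-functions. Write $\uQ(x)=\max_uQ(x,u)$. Q-learning seeks a root of
\begin{equation}\label{e:barf}
\barf(\theta)=\E\bigl[\bigl(r(X_n,U_n)+\gamma\uQ^\theta(X_{n+1})-Q^\theta(X_n,U_n)\bigr)\zeta_n\bigr],
\qquad \zeta_n=\nabla_\theta Q^\theta(X_n,U_n),
\end{equation}
with the expectation taken in steady state. The Zap Q-learning algorithm of Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn \cite{zap} is built to follow the regularized Newton-Raphson flow
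\begin{equation}\label{e:flow}
\tfrac{d}{dt}w_t=-[\eps I+A_t^\tr A_t]^{-1}A_t^\tr\,\barf(w_t),\qquad A_t\in\cA(w_t),
\end{equation}
where $\cA(\theta)$ is the set of generalized Jacobians of $\barf$. Their key assumption is \emph{non-degeneracy}: $A^\tr\barf(\theta)\ne0$ whenever $\barf(\theta)\neq0$ and $A\in\cA(\theta)$. Their main theorem asserts almost sure convergence of bounded iterates, and gives no bound on the number of iterations.

To obtain such a bound one would make the assumption quantitative:
\begin{equation}\label{e:PL}
\|A^\tr\barf(\theta)\|\ge\|\barf(\theta)\|,\qquad \|A\|\le b_0,\qquad \theta\in\R^d,\ A\in\cA(\theta).
\end{equation}
Here $b_0$ plays the role of a condition number. There is good reason to expect that \eqref{e:PL} suffices. It is a Polyak-{\L}ojasiewicz inequality for $\|\barf\|^2$, and it makes the flow converge exponentially fast along a short path. For systems with a Lipschitz Jacobian, conditions of this kind do lead to efficient algorithms \cite[Section 4.4]{nesterov}. With linear function approximation, the only obstacle is the maximum in \eqref{e:barf}. It turns out that this obstacle cannot be overcome.

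\paragraph{Contributions}
\textbf{(i)} An unconditional lower bound is obtained in Theorem~\ref{t:query}. Suppose that all four assumptions of \cite{zap} hold, that \eqref{e:PL} holds with an absolute constant, and that the function class is linear and contains the optimal Q-function. An algorithm may still need $e^{\Omega(d)}$ steps to do what the flow does in constant time. The bound covers Zap Q-learning with any step-sizes and any regularization. Up to the constant in the exponent, exhaustive search is optimal.

\textbf{(ii)} The difficulty persists when nothing is hidden from the algorithm. Theorem~\ref{t:svl} gives a polynomial-time reduction from Sink-of-Verifiable-Line to explicit MDPs with two inputs. Every MDP produced satisfies the four assumptions, with a polynomial condition number.

\textbf{(iii)} The main technical tool is Lemma~\ref{t:square}. It turns a scalar function that has no stationary point into a square system with a unique non-singular root, and with a short approximate Newton step at every point. The root lies in a narrow cone that is hard to find.

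Proposition~\ref{t:margin} identifies a stronger assumption that does suffice: non-degeneracy for policies that are only nearly greedy.

\paragraph{Literature review}
The Newton-Raphson flow was studied by Smale \cite{smale}. It was brought to Q-learning in \cite{devmey} and extended to function approximation in \cite{zap}. GQ-learning \cite{gq} and Zap Zero \cite{meyn} avoid the matrix inverse. Mehta and Meyn \cite{mehmey} give examples in which \eqref{e:barf} has no root or several roots. Both defects are excluded here.

Exponential lower bounds with linear features are known for offline policy evaluation \cite{wfk} and for planning \cite{was}, and computational hardness is known for MDPs with exponentially many states \cite{kane}. None of these results imposes \eqref{e:PL}. For policy evaluation, a well-conditioned matrix $A$ removes the difficulty \cite{perdomo}. The present results show that \eqref{e:PL} does not do the same for control.

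For smooth problems, lower bounds under Polyak-{\L}ojasiewicz conditions and for Gauss-Newton methods appear in \cite{yue,yudin}. Kornowski and Shamir \cite{ks} proved an exponential oracle lower bound for approaching stationary points of a non-smooth scalar function. Theirs is the closest work to Theorem~\ref{t:query}, and we borrow their idea of opening a hidden channel at the minimizer of a hard function of one variable. Their function has a flat region of stationary points. We need a vector field with a single non-singular root, non-degenerate under every way of breaking ties, whose convex parts can be queried separately. Hardness of \emph{testing} stationarity is treated in \cite{tianso}.

Sink-of-Verifiable-Line is the source of cryptographic hardness for equilibria and for continuous local search \cite{bpr,gps,hy}. Those reductions store checkpoints along the line, as does ours. Encoding the gates of a circuit at geometrically decreasing scales is also a known device; see \cite{fghs}, where the accuracy is exponentially small. The accuracy in Theorem~\ref{t:svl} is inverse polynomial.

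\section{Q-learning under Non-degeneracy}

\paragraph{Preliminaries}
The state space $\X$ and input space $\U$ are finite, $\gamma\in(0,1)$, and $Q^*$ is the optimal Q-function. Data come from a fixed randomized stationary policy. Throughout, $Q^\theta=\psi^\tr\theta$ with $\psi:\X\times\U\to\R^d$. Thus $\zeta_n=\psi(X_n,U_n)$, and we write $R=\E[\zeta_n\zeta_n^\tr]$. Norms without a subscript are Euclidean or spectral. For a randomized policy $\phi$ let
\[
A_\phi=\E\Bigl[\zeta_n\Bigl(\gamma\sum_u\phi(u\mid X_{n+1})\psi(X_{n+1},u)-\zeta_n\Bigr)^{\tr}\Bigr],
\qquad
\cA(\theta)=\{A_\phi:\phi\text{ is $Q^\theta$-greedy}\}.
\]
We write $A(\theta)$ when this set is a singleton.

For signed eligibility vectors, \cite{zap} uses a possibly larger set, in which ties are broken separately for each coordinate and sign of $\zeta_n$. The two sets agree in all of our examples. Indeed, each state at which $\psi$ depends on the input has a single predecessor, and the feature vector of that predecessor has a single non-zero entry.

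\smallskip\noindent\textbf{Assumptions:} For linear function approximation the assumptions of \cite{zap} reduce to the following.
\begin{itemize}
\item[\textbf{(A1)}] The chain $(X_n,U_n)$ is irreducible. Its invariant pmf is denoted $\varpi$.
\item[\textbf{(A2)}] $\|\barf\|$ is coercive, and $A^\tr\barf(\theta)\ne0$ if $\barf(\theta)\ne0$ and $A\in\cA(\theta)$.
\item[\textbf{(A3)}] $\barf$ has exactly one root $\theta^*$.
\item[\textbf{(A4)}] Each $\uQ^\theta(x)$ is smooth near $\theta^*$, and $A(\theta^*)$ is non-singular.
\end{itemize}
Our examples satisfy one more condition. It asks for a short inexact Newton step, in the sense of \cite{des}, at every point.
\begin{itemize}
\item[\textbf{(N)}] For each $\theta$ and $A\in\cA(\theta)$ there is $v$ with $\|v\|\le\frac12\|\barf(\theta)\|$ and $\|Av-\barf(\theta)\|\le\frac12\|\barf(\theta)\|$.
\end{itemize}
A solution of \eqref{e:flow} is an absolutely continuous path that satisfies the equation for almost every $t$.

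\begin{proposition}\label{t:ode}
Suppose that (N) holds. Then $\|A^\tr\barf(\theta)\|\ge\|\barf(\theta)\|$ for all $\theta$ and $A\in\cA(\theta)$. For each $\eps\in(0,1]$ the flow \eqref{e:flow} has a solution from every initial condition, and every solution satisfies
\[
\|\barf(w_t)\|\le e^{-t/2}\|\barf(w_0)\|,\qquad \int_0^\infty\|\dot w_t\|\,dt\le\eps^{-1/2}\|\barf(w_0)\|.
\]
If (A3) also holds, then $\|\theta-\theta^*\|\le\|\barf(\theta)\|$ for all $\theta$, and (A2) holds.
\end{proposition}

\paragraph{Algorithms}
The first lower bound applies to any randomized algorithm that learns about the MDP through \emph{requests} of three kinds:
\begin{enumerate}
\item observe the next state and input of the training sequence, with their reward and features;
\item for any $x$ and $\theta$, obtain the first maximizer $u$ of $Q^\theta(x,\cdot)$ in a fixed ordering of $\U$, along with $\psi(x,u)$;
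\item for any $x$ and $u$, obtain $\psi(x,u)$.
\end{enumerate}
Rewards are seen only through (i). Memory and all other computation are free. An iteration of Watkins' algorithm, GQ-learning, Zap Q-learning or Zap Zero uses one request of each of the first two kinds.

\paragraph{Lower Bounds}

\begin{theorem}\label{t:query}
There is an absolute constant $b_0$ with the following property. For each $\gamma\in(0,1)$ and each sufficiently large odd $d$, there is a finite family of MDPs with $2d+1$ states and $d$ features. Each satisfies (A1)--(A4), (N), $Q^{\theta^*}=Q^*$, and
\[
\|A(\theta^*)^{-1}\|\le1,\quad \max_\phi\|A_\phi\|\le b_0,\quad \|\theta^*\|\le b_0,\quad I\le R\le b_0I,\quad \|\psi\|\le b_0\sqrt d/\gamma .
\]
Let the MDP be drawn uniformly from the family. Suppose that an algorithm makes at most $e^{d/2100}$ requests, and returns a vector $\hat\theta$ and a deterministic policy $\hat\phi$. With probability at least $1-e^{-d/2100}$,
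\begin{enumerate}
\item $\|\barf(\hat\theta)\|>1$, and hence $\|\hat\theta-\theta^*\|>1/b_0$;
\item $Q^*(x,\hat\phi(x))\le\uQ^*(x)-1$ for at least one third of the states $x$.
\end{enumerate}
\end{theorem}

On these MDPs the flow started at the origin has residual at most one by time $4\log b_0$, whatever the dimension.

The examples in Theorem~\ref{t:query} have exponentially many inputs, most of them are rarely played, and their features are specified to very high precision. The next result has none of these features.

An instance of \emph{Sink-of-Verifiable-Line} (SVL) consists of Boolean circuits $\sf S$ and $\sf C$, a string $s_0$, and an integer $\bar t$ written in binary. It is promised that, for $0\le t\le\bar t$, we have ${\sf C}(s,t)=1$ if and only if $s={\sf S}^t(s_0)$. The task is to find ${\sf S}^{\bar t}(s_0)$.

\begin{theorem}\label{t:svl}
Fix a rational $\gamma\in(0,1)$. From an SVL instance of size $n$ one can compute, in polynomial time, rational tables for an MDP with two inputs, a training policy and a basis, such that
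\begin{enumerate}
\item (A1)--(A4) and (N) hold, $\|A(\theta^*)^{-1}\|\le1$, and $R=\kappa I$ with $\kappa\ge1$;
\item $\max\|\psi\|$, $\max|r|$, $\|\theta^*\|$ and $1/\min\varpi$ are at most $n^{O(1)}$;
\item the solution of the instance can be read from the signs of any $\theta$ with $\|\barf(\theta)\|\le1$.
\end{enumerate}
\end{theorem}

On these MDPs the flow from the origin solves the SVL instance by time $O(\log n)$. On the other hand, SVL has no randomized polynomial-time algorithm if one-way permutations and indistinguishability obfuscation for polynomial-size circuits exist \cite{bpr,gps}. Under that assumption, no polynomial-time algorithm attains $\|\barf(\theta)\|\le1$ on all such MDPs. This is so even though $Q^*$ itself is easily computed from the tables.

\paragraph{Overview of the Proofs} [the details are in the appendix]

Both proofs begin with a piecewise affine scalar function $V$ whose generalized gradients are bounded away from zero everywhere. It grows linearly outside one narrow cone, and it decreases to $-\infty$ along the axis of the cone. One equation of the system is essentially $V=0$, with a large weight. Inside the cone, the other equations describe a line along which $V$ decreases. Outside the cone they may be degenerate, but there the first equation dominates.

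The difficulty is to remove the stationary point at the apex of the cone without revealing its axis. For Theorem~\ref{t:query}, the entrance to the cone is placed at the minimizer of a convex function of one variable, whose pieces can be discovered only one level at a time.

For Theorem~\ref{t:svl}, $V$ contains a binary counter. Each digit is a register that can grow only in the direction of a valid checkpoint of the line. A small force pushes all registers toward the next checkpoint, so that some register can always move. The registers have geometrically decreasing sizes, so exponentially many moves fit into a short path.

\section{Sharpness of the Bounds}

\paragraph{Dependence on dimension}
Suppose that $\|\theta^*\|\le b_0$ and that $\barf$ is $b_0$-Lipschitz. The ball of radius $b_0$ has a $1/(2b_0)$-net with at most $(1+4b_0^2)^d$ points, and one of them has residual at most $1/2$. Estimating $\barf$ to accuracy $1/4$ on this net therefore yields a residual of at most one. For the rapidly mixing chains of Theorem~\ref{t:query}, Monte Carlo estimation does this with $e^{O(d)}$ requests.

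\paragraph{The hardness assumption}
Theorem~\ref{t:svl} is unlikely to hold with satisfiability in place of SVL. Under (A3), $\theta^*$ has polynomial bit length and can be checked. A deterministic reduction from satisfiability that always produced such MDPs would give ${\sf NP}={\sf coNP}$, by the argument of \cite{megpap}.

\paragraph{A sufficient condition}
Let $\cA_\delta(\theta)$ be the set of $A_\phi$ for which $\phi$ uses only inputs with $Q^\theta(x,u)\ge\uQ^\theta(x)-\delta$. The following is a version of Goldstein's descent argument \cite{goldstein}.

\begin{proposition}\label{t:margin}
Suppose that $\|\psi\|\le b$ and $\|A_\phi\|\le b$ for all $\phi$. Suppose also that $\|A^\tr\barf(\theta)\|\ge\|\barf(\theta)\|$ whenever $\|\barf(\theta)\|>1$ and $A\in\cA_\delta(\theta)$. Starting from $\theta_0$, a point with residual at most one is found by solving at most $2\|\barf(\theta_0)\|\max(2b/\delta,\,b^2)+1$ convex quadratic programs.
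\end{proposition}

Thus polynomially many steps suffice if non-degeneracy holds with an inverse polynomial margin $\delta$. The two theorems show that $\delta=0$ is not enough.

\section{Conclusions}

Non-degeneracy makes the regularized Newton-Raphson flow stable, and in quantitative form it makes the flow fast. It does not make the root computable at reasonable cost. A polynomial bound for Zap Q-learning requires a further assumption, such as a margin for nearly greedy policies. Since linear classes are a special case, the same holds for nonlinear function approximation.

Two questions are not settled here. The condition number in Theorem~\ref{t:svl} is polynomial, and we do not know whether it can be made constant. Also, our examples control $A^{-1}$ only in the region that contains the root. They say nothing about the stronger assumption of \cite{gq} that the Jacobian is non-singular everywhere.

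\appendix
\section{Appendices}

\subsection{ODE Analysis}

The set $\cA(\theta)$ is compact and convex, and it contains $\cA(\theta')$ for all $\theta'$ near $\theta$. If $w$ is absolutely continuous, then for almost every $t$,
\begin{equation}\label{e:chain}
\tfrac d{dt}\barf(w_t)=A\dot w_t\qquad\text{for every }A\in\cA(w_t).
\end{equation}
As observed in \cite{devmey,zap}, this holds because $\uQ^{w_t}(x)-Q^{w_t}(x,u)$ is non-negative, so that its derivative vanishes at any zero where it exists.

\begin{proof}[Proof of Proposition~\ref{t:ode}]
With $v$ as in (N) we have $v^\tr A^\tr\barf\ge\frac12\|\barf\|^2$, which gives the first claim.

Put $M_A=\eps I+A^\tr A$ and $S(A,c)=c^\tr AM_A^{-1}A^\tr c$. For all $v$,
\begin{equation}\label{e:square}
\eps\|v\|^2+\|Av\|^2+2c^\tr Av+S(A,c)=\bigl\|M_A^{1/2}(v+M_A^{-1}A^\tr c)\bigr\|^2 .
\end{equation}
Take $c=\barf(\theta)$, and apply this identity to the negative of the vector $v$ in (N). It gives
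\[
S(A,c)\ge\|c\|^2-\|Av-c\|^2-\eps\|v\|^2\ge\tfrac12\|c\|^2 .
\]
Along a solution, $c_t=\barf(w_t)$ satisfies $\frac d{dt}\|c_t\|^2=-2S(A_t,c_t)\le-\|c_t\|^2$ by \eqref{e:chain}. This proves the rate. The length bound follows from $\|M_A^{-1}A^\tr\|\le1/(2\sqrt\eps)$.

For existence we use De Giorgi's energy method. Let $\barf_n$ be a mollification of $\barf$ at radius $1/n$, with Jacobian $A_n$. Let $w^n$ solve the corresponding smooth flow from $w_0$, and put $c^n=\barf_n(w^n)$. Since $\|c^n_t\|$ is non-increasing, these paths exist for all time and are uniformly Lipschitz. A subsequence converges locally uniformly to a path $w$, and then $c^n\to c=\barf(w)$. By \eqref{e:square},
\[
\|c^n_T\|^2-\|c^n_0\|^2+\int_0^T\bigl[\eps\|\dot w^n_t\|^2+\|\dot c^n_t\|^2+S(A_n(w^n_t),c^n_t)\bigr]dt=0 .
\]
For each $t$ we have $A_n(w_t^n)\in\cA(w_t)$ when $n$ is large. Let $A_t$ be a measurable minimizer of $S(\cdot,c_t)$ over $\cA(w_t)$. Weak lower semicontinuity and Fatou's lemma give
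\[
\|c_T\|^2-\|c_0\|^2+\int_0^T\bigl[\eps\|\dot w_t\|^2+\|\dot c_t\|^2+S(A_t,c_t)\bigr]dt\le0 .
\]
By \eqref{e:chain}, the left side is the integral of \eqref{e:square} at $(A,c,v)=(A_t,c_t,\dot w_t)$. That integrand is non-negative, so it vanishes almost everywhere, and $w$ solves \eqref{e:flow}.

Finally, for $\eps=1$ a solution from $\theta$ converges to a root along a path of length at most $\|\barf(\theta)\|$. Under (A3) this gives the error bound, and hence coercivity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{t:margin}]
Let $\alpha=\min(\delta/(2b),b^{-2})$, and suppose that $\|\barf(\theta)\|>1$. Find the element $\vartheta$ of least norm in the convex set $\{A^\tr\barf(\theta):A\in\cA_\delta(\theta)\}$. This is a quadratic program in $\phi$. Put $\theta'=\theta-\alpha\vartheta/\|\vartheta\|$.

Every policy that is greedy at a point of the segment $[\theta,\theta']$ is $\delta$-greedy at $\theta$. Hence $\barf(\theta')=\barf(\theta)+A(\theta'-\theta)$ for some $A\in\cA_\delta(\theta)$. Since $\vartheta^\tr A^\tr\barf(\theta)\ge\|\vartheta\|^2$,
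\[
\|\barf(\theta')\|^2\le\|\barf(\theta)\|^2-2\alpha\|\barf(\theta)\|+b^2\alpha^2\le(\|\barf(\theta)\|-\alpha/2)^2 .
\]
Each step therefore reduces the residual by at least $\alpha/2$.
\end{proof}

\subsection{Generalities}

A \emph{term} is a function $\max(0,\ell_1,\dots,\ell_k)$ with each $\ell_i$ affine. Its \emph{pieces} are $0,\ell_1,\dots,\ell_k$. A \emph{max-map} $T$ is a function together with a representation of each coordinate as a signed sum of terms. We write $(s)_+=\max(0,s)$, and always represent $|s|$ as $(s)_++(-s)_+$.

A \emph{selection} replaces each term, independently of the others, by a convex combination of its pieces. The result is an affine map $p\mapsto Jp+j$. The selection is \emph{active} at $p$ if it uses only pieces that are maximal at $p$, and in that case $T(p)=Jp+j$. Let $\partial T(p)$ be the set of matrices $J$ of active selections. This notation extends in the obvious way to a max-map plus an affine map.

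We call $T$ \emph{$b$-bounded} if $\|J\|,\|j\|\le b$ for all selections. We call it \emph{untied} at $p$ if, in each term, the pieces that are maximal at $p$ are equal as functions.

Write $p=(a,p')\in\R\times\R^{N-1}$. Let $V:\R^N\to\R$ and $\Gamma:\R^N\to\R^{N-1}$ be $b$-bounded max-maps, with $b\ge1$, and put
\[
\cN=\{p:V(p)\le(1+\|p\|)/b\}.
\]
Suppose that the following hold for some $p^\circ\in\R^{N-1}$ and some $\xi=(1,\xi')$ with $\|\xi\|\le b$.
\begin{itemize}
\item[\textbf{(V1)}] $\|\vartheta\|\ge1/b$ for all $p$ and $\vartheta\in\partial V(p)$.
\item[\textbf{(V2)}] If $p\in\cN$, then $\vartheta\cdot\xi\le-1/b$ for all $\vartheta\in\partial V(p)$, and every active selection of $\Gamma$ at $p$ is the map $(a,p')\mapsto p^\circ+a\xi'$.
\item[\textbf{(V3)}] $V$ and $\Gamma$ are untied at each $p\in\cN$ with $p'=p^\circ+a\xi'$.
\end{itemize}
Put $\Lambda=64b^2$, $B=200b^6$, $\lambda=1/(8B)$ and $T=(\Lambda V,\Gamma)$. Linear function approximation provides no constants inside the maximum, so we add a variable $\tau$. Let $\tT(\tau,p)$ be obtained from $T$ by multiplying the constant in every piece by $\lambda\tau$, and define
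\[
H(\tau,p)=\bigl(1-\tau,\ \tT(\tau,p)-p\bigr).
\]

\begin{lemma}\label{t:square}
Under (V1)--(V3):
\begin{enumerate}
\item For each $(\tau,p)$ and $J\in\partial H(\tau,p)$ there is $v$ with $\|v\|\le3B\|H\|$ and $\|Jv-H\|\le\frac14\|H\|$.
\item $\|(\tau,p)\|\le3B(1+\|H(\tau,p)\|)$.
\item $H$ has exactly one root. It is $(1,\lambda p^*)$, where $T(p^*)=p^*\in\cN$. There $\tT$ is untied, and the Jacobian of $H$ has an inverse of norm at most $3B$.
\item If $\|H(\tau,p)\|\le\lambda$, then $\tau>0$ and $p/(\lambda\tau)\in\cN$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first study $F(p)=T(p)-p=(F_1,F')$. Fix $J\in\partial F(p)$.

\emph{Outside $\cN$.} Here $F_1\ge32b(1+\|p\|)$, so that $\|F'\|\le2b(1+\|p\|)\le F_1/16$. By (V1) the first row of $J$ has norm at least $\Lambda/b-1\ge32b$. Hence there is $v$ with $(Jv)_1=F_1$ and $\|v\|\le F_1/(32b)$. The other rows form a matrix of norm at most $2b$. It follows that $\|Jv-F\|\le F_1/8$.

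\emph{Inside $\cN$.} By (V2), $J\xi$ is a negative multiple of the first coordinate vector, of length at least $\Lambda/b$. Given $e=(e_1,e')$, any vector $v=(0,-e')+t\xi$ satisfies $(Jv)'=e'$. It also satisfies $(Jv)_1=e_1$ for some $|t|\le(b/\Lambda)(1+\Lambda b)\|e\|$. Thus $\|J^{-1}\|\le3b^3$. Moreover $F(p)=Jp+j$ with $\|j\|\le65b^3$.

Combining the two cases, for all $p$ and $J$ there is $v$ such that
\begin{equation}\label{e:F}
\|v\|\le B\|F\|,\qquad\|Jv-F\|\le\tfrac18\|F\|,\qquad\|p\|\le B(1+\|F\|).
\end{equation}

\emph{The root.} By \eqref{e:F}, $\|F\|$ has a minimizer $p^*$. If $F(p^*)\ne0$, then the compact convex set $\{J^\tr F(p^*):J\in\partial F(p^*)\}$ omits the origin. The negative of its least element in norm is then a direction of strict descent, which is impossible. So $p^*$ is a root.

Every root lies in $\cN$, and therefore on the line $p'=p^\circ+a\xi'$. Every zero of $F_1$ on this line lies in $\cN$. By (V2) and (V3), the derivative of $F_1$ along the line is negative at such a zero. There is thus only one.

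\emph{Passing to $H$.} An element of $\partial H$ has the form
\[
\widetilde J=\begin{pmatrix}-1&0\\ \lambda j&J\end{pmatrix},\qquad\|\lambda j\|\le\tfrac18 .
\]
Apply the last bound of \eqref{e:F} to $sp$, divide by $s$, and let $s\to\infty$. This gives $\|p\|\le B\|\tT(0,p)-p\|$. Since $\tT$ is $\frac18$-Lipschitz in $\tau$,
\begin{equation}\label{e:growth}
\|p\|\le B(\|H\|+|\tau|/8).
\end{equation}
Together with $|\tau|\le1+\|H\|$, this proves (ii).

If $\tau>0$, then $H=(1-\tau,\lambda\tau F(p/(\lambda\tau)))$ and $J\in\partial F(p/(\lambda\tau))$. The vector $(\tau-1,\lambda\tau v)$, with $v$ from \eqref{e:F}, satisfies (i). If $\tau\le0$, then $\|H\|\ge1+|\tau|$. The vector $(\tau-1,p)$ has norm at most $3B\|H\|$ by \eqref{e:growth}, and its image under $\widetilde J$ is $H-(0,\lambda j)$. So (i) holds again.

Part (iii) follows from (V3) and the triangular form of $\widetilde J$. Finally, $\|H\|\le\lambda$ implies $\tau\ge\frac12$ and $\|F(p/(\lambda\tau))\|\le2$. This proves (iv), because $F_1\ge32$ outside $\cN$.
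\end{proof}

\subsection{Proof of Theorem~\ref{t:query}}

Write $d=2m+5$, and put $K=\lfloor e^{m/1024}\rfloor$ and $\nu=1/(40K^3)$. The family is indexed by the following \emph{secrets}, which are independent and uniform:
\begin{itemize}
\item a unit vector $c\in\{\pm m^{-1/2}\}^m$;
\item labels $\sigma_0,\dots,\sigma_{K+1}\in\{0,1\}^m$;
\item increments $q_k-q_{k-1}\in\{10K\nu^{k+1}i:1\le i\le K^2\}$ for $1\le k\le K$, where $q_0=0$.
\end{itemize}

\subsubsection{The scalar function}

For $q\in\R$ define
\[
h_k(q)=1-\nu^{k+1}+\Bigl(\frac32-\frac k{2K}\Bigr)|q-q_k|,\qquad h=\max_{0\le k\le K}h_k .
\]
The $k$th increment is at most $\nu^k/4$, so that $|q_j-q_k|\le\nu^{k+1}/2$ for $j>k$. It follows that $h(q_K)<1$. It also follows that $h_j(q)-h_k(q)\le\frac74\nu^{k+1}-|q-q_k|/(2K)$ for $j>k$. Consequently
\begin{equation}\label{e:hide}
|q-q_k|\ge4K\nu^{k+1}\quad\Longrightarrow\quad h_k(q)>1\ \text{ and }\ h_k(q)>h_j(q)\text{ for all }j>k .
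\end{equation}
The convex function $h$ has a unique minimizer $q^\bullet$, and $h(q^\bullet)<1$. Its subgradients lie in $[1,\frac32]$ to the right of $q^\bullet$, and in $[-\frac32,-1]$ to the left.

Fix a finite set $\cV$ of unit vectors in $\R^{1+m}$ such that $|y|_\cV:=\max_{v\in\cV}v\cdot y\ge\frac12\|y\|$ for all $y$. Include in it $(1,c)/\sqrt2$ for every possible value of $c$. For $p=(a,z,q)\in\R\times\R^m\times\R$ and $y=(a,z)$, let
\begin{gather*}
g(p)=h(q)+|y|_\cV,\qquad \ell(p)=1+4\,c\cdot z,\\
V=2g-\max(g,\ell),\qquad
\Gamma=\Bigl(4c\,\bigl[\max(g,\ell+a/4)-\max(g,\ell)\bigr],\ 1\Bigr).
\end{gather*}
Since $g\ge\frac12(1+\|p\|)>0$, we may regard each of $g$, $\max(g,\ell)$ and $\max(g,\ell+a/4)$ as a single term. Their pieces have gradients of norm at most $5$ and constants of size at most $2$. So $V$ and $\Gamma$ are $b$-bounded with $b=50$.

\begin{lemma}\label{t:V1}
Conditions (V1)--(V3) hold with $b=50$, $\xi=(1,c,0)$ and $p^\circ=(0,1)$. Moreover, $\min(\ell,\ell+a/4)\ge\frac54g$ on $\cN$.
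\end{lemma}

\begin{proof}
An element of $\partial V(p)$ has the form $\vartheta=2\vartheta_1-(1-\omega)\vartheta_2-\omega\nabla\ell$, where $\vartheta_1,\vartheta_2$ are subgradients of $g$ and $\omega\in[0,1]$. There are three cases.
\begin{itemize}
\item If $\ell>g$, then $\omega=1$ and $\vartheta\cdot\xi\le2\sqrt2-4<-1$.
\item If $q\ne q^\bullet$, then the last coordinate of $\vartheta$ has size at least $2-\frac32$.
\item If $q=q^\bullet$ and $\ell\le g$, then $|y|_\cV>4c\cdot z$. Hence $y\ne0$, and
\[
\vartheta\cdot(y,0)=(1+\omega)|y|_\cV-4\omega\,c\cdot z\ge|y|_\cV\ge\tfrac12\|y\| .
\]
\end{itemize}
In each case $\|\vartheta\|\ge\frac12$, which gives (V1).

On $\cN$ we have $V\le g/4$, so that $\ell\ge\frac74g$. Since $|a|/4\le g/2$, the last claim follows. It shows that every active selection of $\Gamma$ on $\cN$ is $(ac,1)$. With the first case above, this gives (V2).

Finally let $p=(a,ac,1)\in\cN$. By \eqref{e:hide}, the only maximal piece of $h$ at $q=1$ is the right branch of $h_0$. From $1+4a=\ell>g>1$ we get $a>0$. Thus $(1,c)/\sqrt2$ is the only maximizer in $|y|_\cV$, and (V3) holds.
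\end{proof}

Lemma~\ref{t:square} now applies, and $\Lambda$, $B$ and $\lambda$ are absolute constants.

\subsubsection{A model in which $Q^*$ is realizable}

Each coordinate of $\tT$ is a difference of two terms, one of which may be zero. Write $\tT=\tT^+-\tT^-$ accordingly. The selections of $\tT^\pm$ are bounded by an absolute constant, since each of the $m$ rows belonging to $z$ has norm $O(m^{-1/2})$. For $\theta=(\tau,\theta^+,\theta^-)\in\R^d$ put
\[
D\theta=(\tau,\theta^+-\theta^-),\qquad
\hH(\theta)=\bigl(1-\tau,\ \tT^+(D\theta)-\theta^+,\ \tT^-(D\theta)-\theta^-\bigr).
\]
Then $\|D\|=\sqrt2$ and $D\hH(\theta)=H(D\theta)$. So $\hH$ has a unique root $\theta^*$, whose blocks are $1$ and $\tT^\pm(1,\lambda p^*)$.

Each $\widehat J\in\partial\hH(\theta)$ comes from matrices $J^\pm\in\partial\tT^\pm(D\theta)$, and $D\widehat J=JD$ for some $J\in\partial H(D\theta)$. Given vectors $v$ and $e$, define $\hat v$ by $D\hat v=v$ and $\hat v^-=J^-v-e^-$. The last block of $\widehat J\hat v-e$ vanishes, and so $\|\widehat J\hat v-e\|=\|Jv-De\|$.

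Use this first with $e=\hH(\theta)$ and $v$ from Lemma~\ref{t:square}(i), and then at the root with $v=J^{-1}De$. For an absolute constant $C$ we obtain
\begin{equation}\label{e:double}
\|\hat v\|\le C\|\hH\|,\qquad\|\widehat J\hat v-\hH\|\le\tfrac{\sqrt2}4\|\hH\|,\qquad\|\partial\hH(\theta^*)^{-1}\|\le C .
\end{equation}
By Lemma~\ref{t:square}(ii), $\|\hH\|$ grows at least linearly. Its only root is non-singular and the family is finite. Hence there is $C'<\infty$ with $\|\theta-\theta^*\|\le C'\|\hH(\theta)\|$ for all $\theta$ and all members of the family.

\emph{Inputs.} These are the symbol $0$ and all tuples $(k,\sigma,\pm,v)$ with $0\le k\le K+1$, $\sigma\in\{0,1\}^m$ and $v\in\cV$. They are ordered with $0$ first, and then by the \emph{level} $k$. In each term we assign a piece to every input.
\begin{itemize}
\item For $k\le K$, the input $(k,\sigma_k,\pm,v)$ receives the piece of $g$ formed from the branch $\pm$ of $h_k$ and the vector $v$.
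\item The inputs $(K+1,\sigma_{K+1},\pm,v)$ receive the \emph{hidden piece} $\ell$ or $\ell+a/4$, if the term has one.
\item All other inputs receive the zero piece.
\end{itemize}
In the constant term of $\Gamma$, the piece $1$ is assigned to level $0$ and the zero piece to all other inputs. With coordinates indexed from zero, we then have
\[
\hH_i(\theta)=\mathbb I\{i=0\}-\theta_i+\max_u v_{iu}\cdot\theta,\qquad v_{i0}=0 .
\]

\emph{States and transitions.} The states are $o$ and $x_i,x_i'$ for $0\le i<d$. Under every input, the chain stays at $o$ with probability $\frac12$, and otherwise moves to a uniformly chosen $x_i$. From $x_i$ it moves to $x_i'$, and then back to $o$. The chain starts at $o$. The training policy plays $0$ with probability $1-\eta$, and otherwise plays a uniform input. Thus (A1) holds, and each $x_i$ has stationary probability $1/(4d)$.

\emph{Features and rewards.} Let $\kappa=\max(3C,\lambda^{-2})$ and $\mu=2\sqrt{\kappa d}$. With $e_i$ the $i$th coordinate vector, set
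\[
\begin{aligned}
\psi(o,u)&=0,& r(o,u)&=-\tfrac{\gamma\mu}{2d}\textstyle\sum_i\theta_i^*,\\
\psi(x_i,u)&=\mu e_i,& r(x_i,u)&=\mu\,\mathbb I\{i=0\},\\
\psi(x_i',u)&=(\mu/\gamma)v_{iu},\qquad& r(x_i',u)&=\psi(x_i',u)^\tr\theta^* .
\end{aligned}
\]
The function $Q^{\theta^*}$ satisfies the Bellman equation at $o$ and $x_i'$ by the choice of rewards, and at $x_i$ because $\hH_i(\theta^*)=0$. So $Q^{\theta^*}=Q^*$.

Let $\Delta=\sum_{i,u}\varpi(x_i',u)\psi(x_i',u)\psi(x_i',u)^\tr$. Direct substitution gives
\[
\barf(\theta)=\kappa\hH(\theta)-\Delta(\theta-\theta^*),\qquad\cA(\theta)=\kappa\,\partial\hH(\theta)-\Delta,\qquad R=\kappa I+\Delta .
\]
Choose $0<\eta\le K^{-2}$ so small that $\|\Delta\|(1+C+C')\le\kappa/20$ throughout the family. Then $\|\barf\|\ge0.95\,\kappa\|\hH\|$, which gives (A3). By \eqref{e:double}, $\|A\hat v-\barf\|\le0.41\,\kappa\|\hH\|$ and $\|\hat v\|\le\frac13\kappa\|\hH\|$. This gives (N), and (A2) follows from Proposition~\ref{t:ode}. Lemma~\ref{t:square}(iii) and \eqref{e:double} give (A4), with $\|A(\theta^*)^{-1}\|\le1$. The remaining bounds in the theorem hold because $\kappa$ and $B$ are absolute constants.

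The reward at $o$ does not depend on the secrets. Indeed, $p^*=(a^*,a^*c,1)$, and at this point
\[
g=\tfrac52-\nu+\sqrt2\,a^*,\qquad \ell=1+4a^*,\qquad a^*=\Lambda(2g-\ell).
\]
These equations determine $a^*$, $g$ and $\ell$. A change of sign of $c_i$ only exchanges two coordinates of $\theta^*$, and so leaves their sum unchanged.

\subsubsection{The number of requests}

For large $d$ the algorithm makes at most $K-1$ requests. We may assume that it makes exactly $K-1$, and we regard $\hat\theta$ as a $K$th request of kind (ii).

Define an \emph{ideal run}, with the same internal randomness and the same state sequence. In this run the training policy always plays $0$, and request $k$ is answered as if all inputs of level greater than $k$ had zero features. The observed rewards do not depend on the secrets. Once the hidden pieces are removed, the features do not depend on $c$. So request $k$ of the ideal run is independent of $c$, and of all labels and increments of level at least $k$.

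For a request of kind (ii) write $D\theta=(\tau,a,z,q)$. Call request $k$ of the ideal run \emph{bad} in any of the following cases:
\begin{itemize}
\item it is of kind (i), and the true training policy does not play $0$;
\item it is of kind (ii), $\tau>0$, and $|q/(\lambda\tau)-q_k|<4K\nu^{k+1}$;
\item it is of kind (ii), and $c\cdot z>\|z\|/16$;
\item it is of kind (iii), and it names a level $j>k$ with the label $\sigma_j$.
\end{itemize}
These events have probability at most $\eta$, $K^{-2}$, $e^{-m/512}$ and $2^{-m}$ respectively. The second bound follows from the spacing of the increments, and the third is Hoeffding's inequality. Each is at most $K^{-2}$. So some request is bad with probability at most $4/K$.

A request that is not bad has the same answer in both runs. This needs proof only for kind (ii). For such a request,
\begin{equation}\label{e:nohit}
4c\cdot z+|a|/4\le\tfrac12\|y\|\le|y|_\cV .
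\end{equation}
Suppose that $\tau>0$. By \eqref{e:hide} and \eqref{e:nohit}, every piece of level greater than $k$ is strictly smaller than $g$ at the point $p/(\lambda\tau)$.

Suppose that $\tau\le0$, and put $s=\lambda|\tau|$. Up to the positive factor in front of the term, the best piece of level $0$ has value $-s+s\nu+\frac32|q|+|y|_\cV$. The pieces of levels $1,\dots,K$ are at most $-s+s(\nu^2+\frac34\nu)+\frac32|q|+|y|_\cV$. By \eqref{e:nohit}, the hidden pieces are at most $-s+|y|_\cV$.

In both cases the first maximizer is $0$ or has level at most $k$, in the true model and in the truncated one. By induction, the two runs coincide if no request is bad.

In that event, consider the last request $\hat\theta$. Either $\tau\le0$, or $\ell<g$ at $p/(\lambda\tau)$, and then $p/(\lambda\tau)\notin\cN$ by Lemma~\ref{t:V1}. Lemma~\ref{t:square}(iv) gives $\|H(D\hat\theta)\|>\lambda$. Therefore $\|\barf(\hat\theta)\|\ge0.95\,\kappa\lambda/\sqrt2>1$.

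Now consider the $2m$ states $x_i'$ that belong to the coordinates $z$. They make up at least one third of all states. By Lemma~\ref{t:V1}, at each of them the $Q^*$-value of the hidden piece exceeds that of any other piece by at least
\[
\frac{\mu\lambda}{\gamma}\cdot\frac4{\sqrt m}\cdot\frac{g(p^*)}4\ \ge\ \lambda\sqrt\kappa\ \ge\ 1 .
\]
The policy returned by the ideal run is independent of $\sigma_{K+1}$. It therefore selects a hidden piece at one of these states with probability at most $2m\,2^{-m}\le1/K$. Both conclusions hold with probability at least $1-5/K$, and $5/K\le e^{-d/2100}$ for large $d$. \qed

\subsection{Proof of Theorem~\ref{t:svl}}

\subsubsection{Checkpoints and registers}

Take the least $L\ge1$ with $2^L\ge\bar t$, and encode bits as signs, with $+1$ for one. For $0\le t\le2^L$, the \emph{checkpoint} $c^t\in\{\pm1\}^m$ lists
\begin{itemize}
\item the binary digits $0,\dots,L$ of $t$;
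\item the string $s={\sf S}^{\min(t,\bar t)}(s_0)$;
\item all wire values of a circuit that checks $t\le2^L$ and ${\sf C}(s,\min(t,\bar t))=1$.
\end{itemize}
The standard encoding of a circuit gives a formula $\Psi$ whose satisfying assignments are exactly $c^0,\dots,c^{2^L}$. Each clause has three literals, and repetitions are allowed. Both $c^0$ and a circuit for $c^t\mapsto c^{t+1}$ can be computed in polynomial time.

For $0\le j\le L$, let $\Psi_j$ be $\Psi$ with further clauses stating that digit $j$ is one and that all lower digits are zero. The \emph{context coordinates} of $j$ are the digits $k$ with $j<k<L$. For each assignment of the context coordinates, $\Psi_j$ has exactly one solution.

Register $j$ is a variable $y=(a,z)\in\R\times\R^m$ with a capacity $\varrho_j>0$, where $\varrho_L=\infty$. For a clause $\chi$, let $\chi(z)$ be the sum of its three literals $\pm z_i$. Given \emph{offsets} $h\in\R^m$, define
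\[
\begin{aligned}
W_j(y;h)={}&(4m-1)(a)_+-4\sum_i|z_i+h_i|+8\sum_i\bigl[(z_i-a)_++(-z_i-a)_+\bigr]\\
&+\sum_{\chi\in\Psi_j}(-a-\chi(z))_++2(a-\varrho_j)_+ .
\end{aligned}
\]
The last term is absent when $j=L$.

For $s\in\{\pm1\}^m$, let $W^s_j(y)$ be obtained by deleting the last term and replacing each $|z_i+h_i|$ by $s_iz_i$. This function is convex and positively homogeneous. Put $D_s=\|z-as\|_1$, so that $\|y\|_\infty\le|a|+D_s$. Since $4(a-s_iz_i)+8(s_iz_i-a)_+=4|z_i-as_i|$,
\begin{equation}\label{e:Ws}
W_j^s(y)\ge-a+4D_s+\sum_\chi(-a-\chi(z))_+ .
\end{equation}
A clause violated by $s$ contributes at least $2a-3D_s$ to the sum. It follows that
\begin{equation}\label{e:cone}
W_j^s(y)<|a|+D_s\quad\Longrightarrow\quad a>0,\quad s\text{ satisfies }\Psi_j,\quad D_s<\tfrac23a .
\end{equation}
Conversely, if $s$ satisfies $\Psi_j$ and $0\le\beta\le1$, then
\begin{equation}\label{e:ray}
W_j^s(1,\beta s)=-1+4m(1-\beta).
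\end{equation}

\begin{lemma}\label{t:register}
Suppose that $|h_i|\ge2\varrho_j$ on the context coordinates and $|h_i|\le\delta$ on the others. Let the \emph{target} $c$ be the solution of $\Psi_j$ that agrees in sign with $h$ on the context coordinates. If some $\vartheta\in\partial_yW_j(y;h)$ has $\|\vartheta\|_1<1$, then one of the following holds:
\begin{itemize}
\item the register is \emph{full}: $j<L$, $a=\varrho_j$, and $c_iz_i>\varrho_j/3$ for all $i$;
\item the register is \emph{empty}: $0\le a\le3\delta$, $\|z\|_\infty\le5\delta$, and $c_ih_i\le0$ for some $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Call $s$ \emph{active} if $s_i(z_i+h_i)\ge0$ for all $i$. Then $\vartheta$ is an average of subgradients at $y$ of the functions $W_j^s$ with $s$ active, plus the vector $(2\pi,0)$. Here $\pi\in[0,1]$, with $\pi=0$ if $a<\varrho_j$ and $\pi=1$ if $a>\varrho_j$. By homogeneity, $\vartheta\cdot y$ is the corresponding average of $W_j^s(y)$, plus $2\pi a\ge0$.

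If $a>\varrho_j$, then \eqref{e:Ws} gives $\vartheta\cdot y\ge\|y\|_\infty>0$, which contradicts $\|\vartheta\|_1<1$. So $a\le\varrho_j$.

If $y\ne0$, then some active $s$ has $W_j^s(y)<\|y\|_\infty$. By \eqref{e:cone}, $s$ satisfies $\Psi_j$, and $a/3<s_iz_i<5a/3$ for all $i$. On a context coordinate we then have $|h_i|>|z_i|$, so $s_i$ is the sign of $h_i$. Hence $s=c$. Whether or not $y=0$, we conclude that $0\le a/3\le c_iz_i\le5a/3$.

Suppose that $c_i(z_i+h_i)>0$ for all $i$. Then $c$ is the only active sign vector, and \eqref{e:ray} gives $\vartheta\cdot(1,c)\le-1+2\pi$. This forces $\pi>0$, so $a=\varrho_j$ and the register is full.

Otherwise $c_ih_i\le-c_iz_i\le-a/3\le0$ for some $i$. This is not a context coordinate, so $a\le3\delta$ and the register is empty.
\end{proof}

\subsubsection{The counter}

Take a circuit of NOR gates that reads $L$ blocks of $m$ bits, indexed by $0\le j<L$. If the non-zero block of least index is $c^t$, it returns $c^{t+1}$. If every block is zero, it returns $c^1$. Number its nodes $1,\dots,M$ in topological order, including the input nodes. Let $k(i)$ be the NOR gate that gives output $i$. Node $k$ has a variable $\omega_k$.

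There are $N=(L+1)(m+1)+M$ variables in all. Put
\[
\nu=\frac1{100N},\qquad\varrho_j=\nu^{L-j}\ \ (j<L),\qquad\rho_k=\nu^{L+k},\qquad\delta=\nu^{L+M+1}.
\]
If node $k$ reads bit $i$ of block $j$, let $\ell_k=6z_{j,i}/\varrho_j-1$. If it is the NOR of nodes $k'$ and $k''$, let $\ell_k=1-\omega_{k'}/\rho_{k'}-\omega_{k''}/\rho_{k''}$. The offsets of register $j$ are
\[
h_{j,i}=\begin{cases}4\varrho_j(2a_i/\varrho_i-1)&\text{if $i$ is a context coordinate of $j$},\\ \delta\,(2\omega_{k(i)}/\rho_{k(i)}-1)&\text{otherwise}.\end{cases}
\]
Finally, let
\[
V=1+\sum_{j=0}^LW_j(y_j;h_j)+\sum_{k=1}^M\bigl[|\omega_k|+2(\rho_k\ell_k-\omega_k)_+\bigr].
\]

Write $p=(y_L,q)$, where $q$ collects all other variables. There are at most $N$ functions $h_{j,i}$ and $\rho_k\ell_k$. Each is affine in $q$, with a gradient of $\ell_1$-norm at most $8\nu$ and a constant of size at most $8\nu$.

\begin{lemma}\label{t:counter}
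$\|\vartheta\|_1\ge\frac12$ for all $p$ and all $\vartheta\in\partial V(p)$.
\end{lemma}

\begin{proof}
Suppose that $\|\vartheta\|_1<\frac12$. The derivatives taken through $h_{j,i}$ and $\rho_k\ell_k$ contribute at most $32N\nu<\frac12$ in $\ell_1$-norm. What remains is the derivative of each summand in its own variables, $y_j$ or $\omega_k$. Each of these derivatives therefore has $\ell_1$-norm less than one.

For node $k$, this derivative equals $1$ if $\omega_k>\rho_k(\ell_k)_+$, and is at most $-1$ if $\omega_k<\rho_k(\ell_k)_+$. So $\omega_k=\rho_k(\ell_k)_+$ for all $k$. In particular $\omega_k/\rho_k\in[0,1]$ at each NOR gate, and $|h_{j,i}|\le\delta$ outside the context coordinates.

Apply Lemma~\ref{t:register} for $j=L,L-1,\dots,0$. Its hypothesis on a context coordinate $i$ holds by induction: $h_{j,i}=4\varrho_j$ if register $i$ is full, and $h_{j,i}\le-2\varrho_j$ if it is empty. Thus every register is full or empty, and register $L$ is empty. The target of register $j$ is $c^{t_j+2^j}$, where $t_j$ is the sum of $2^i$ over the full registers $i>j$.

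Let $t$ be the sum of $2^i$ over all full registers. At an input node, $\omega_k/\rho_k$ exceeds one if the register is full and the corresponding bit of its target is one. Otherwise it is zero. So all NOR gates take their correct Boolean values. The block of a full register $j$ is non-zero, because its digit $j$ is one. The lowest full register, if there is one, has target $c^t$. Hence the circuit returns $c^{t+1}$, and $h_{j,i}=\delta c_i^{t+1}$ outside the context coordinates.

Now let $j$ be the lowest empty register. Then $t=t_j+2^j-1$, so its target is $c^{t+1}$. Every one of its offsets is non-zero and has the sign of the target. This contradicts the last condition in the definition of an empty register.
\end{proof}

Write $y_L=(a,z)$, $c=c^{2^L}$ and $\beta=1-1/(8m)$. Let $q^\circ$ be the value of $q$ in which each $a_j$ equals $4$ and every other variable equals $1$. Define
\[
\Gamma(p)=\Bigl(\bigl(\tfrac12|3z_i+\beta a|-\tfrac12|3z_i-\beta a|\bigr)_{i},\ q^\circ\Bigr).
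\]
The maps $V$ and $\Gamma$ have polynomially many terms, each with two pieces. Their coefficients have polynomial magnitude and bit length. So they are $b$-bounded for an easily computed integer $b$ with $4N\le b\le n^{O(1)}$.

\begin{lemma}\label{t:V2}
Conditions (V1)--(V3) hold with $\xi=(1,\beta c,0)$ and $p^\circ=(0,q^\circ)$. Moreover, $z$ has the signs of $c$ on $\cN$.
\end{lemma}

\begin{proof}
Lemma~\ref{t:counter} gives (V1). For $j<L$, the bound \eqref{e:Ws} implies
\[
W_j(y_j;h_j)\ge\|y_j\|_\infty-2\varrho_j-4\|h_j\|_1 .
\]
Also $W_L\ge\min_sW^s_L-4\|h_L\|_1$ and $4\sum_j\|h_j\|_1\le0.32(1+\|q\|_\infty)$. Summing these bounds gives
\[
V(p)\ge\min_sW_L^s(y_L)+\tfrac12(1+\|q\|_\infty).
\]
On $\cN$ we have $V(p)\le\frac14(1+\|p\|_\infty)$. So the minimizing $s$ satisfies
\[
W_L^s(y_L)+\tfrac14(1+\|q\|_\infty)\le\tfrac14(|a|+D_s).
\]
By \eqref{e:cone}, $s=c$ and $c_iz_i>a/3>0$. This proves the last claim, and shows that the only active selection of $\Gamma$ is $(\beta ac,q^\circ)$.

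The same display and \eqref{e:Ws} give $1+\|q\|_\infty\le5a$. Hence $|h_{L,i}|\le40\nu a<a/3$, and $c$ is the only active sign vector in $W_L$. No other summand depends on $y_L$. So \eqref{e:ray} gives $\vartheta\cdot\xi\le-\frac12$ for all $\vartheta\in\partial V(p)$, which proves (V2).

For (V3), let $p=(a,\beta ac,q^\circ)\in\cN$. We must check that no argument of $(\cdot)_+$ vanishes. For $W_L$ and $\Gamma$ this follows from the bounds just obtained, together with $|z_i|<a$ and $-a-\chi(z)\le-(1-\beta)a$. For the other summands it follows from the choice of $q^\circ$, since $|h_{j,i}|$ and $|\rho_k\ell_k|$ are at most $40\nu<1$.
\end{proof}

\subsubsection{A model with two inputs}

Lemma~\ref{t:square} now yields a map on $\R^d$, with $d=N+1$, of the form
\[
H(\theta)=e_0-\theta+\sum_{k=1}^{P}\iota_k\,(v_k\cdot\theta)_+ .
\]
Each $\iota_k$ is a coordinate vector or its negative. The numbers $P$, $B$ and $\|v_k\|$ are polynomially bounded. Put
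\[
\Theta=P+2d,\qquad \Delta=\eta\,(\Theta/\gamma)^2\sum_kv_kv_k^\tr,
\]
where $1/\eta\ge2$ is a polynomially bounded integer, chosen so that $|\Delta_{ij}|\le1$ for all $i,j$. The inputs are $0$ and $1$, and the training policy plays $1$ with probability $\eta$. The states are as follows.
\begin{itemize}
\item A state $o$ with zero features.
\item For each $k$, a state $x_k$ with feature vector $\iota_k$ and weight $1$.
\item For each $k$, a state $x_k'$ with $\psi(x_k',0)=0$ and $\psi(x_k',1)=(\Theta/\gamma)v_k$.
\item For each $i<j$, two states with feature vectors $e_i\pm e_j$ and weights $1\mp\Delta_{ij}/2$.
\item For each $i$, a state with feature vector $e_i$ and weight $P+2-\Delta_{ii}-\#\{k:\iota_k=\pm e_i\}$.
\end{itemize}
All weights are at least $\frac12$. Transitions do not depend on the input. The chain stays at $o$ with probability $\frac12$, and otherwise moves to a weighted state with probability proportional to its weight. From $x_k$ it moves to $x_k'$. From every other state it returns to $o$. The reward is $r=\psi^\tr e_0$.

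Let $Z$ be the total weight and $\pi_0=1/(3Z+P)$. The stationary probability of a weighted state is $\pi_0$ times its weight, and that of $x_k'$ is $\pi_0$. So (A1) holds, and $1/\min\varpi$ is polynomially bounded. The weights were chosen so that $R=\pi_0\Theta I$. Substituting in \eqref{e:barf},
\[
\barf(\theta)=R(e_0-\theta)+\pi_0\Theta\sum_k\iota_k(v_k\cdot\theta)_+=\pi_0\Theta\,H(\theta).
\]

Finally, multiply $\psi$ and $r$ by a polynomially bounded integer, so that $\barf=\kappa H$, $\cA=\kappa\,\partial H$ and $R=\kappa I$ with $\kappa\ge8B$. Lemma~\ref{t:square}(i) gives (N). Part (iii) of that lemma gives (A3), (A4) and $\|A(\theta^*)^{-1}\|\le1$. Proposition~\ref{t:ode} gives (A2) and $\|\theta^*\|\le\|\barf(0)\|=\kappa$.

If $\|\barf(\theta)\|\le1$, then $\|H(\theta)\|\le\lambda$. By Lemmas~\ref{t:square}(iv) and~\ref{t:V2}, the block $z$ of $\theta$ has the signs of $c^{2^L}$. This checkpoint contains ${\sf S}^{\bar t}(s_0)$. \qed

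\end{document}
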